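# DISTRIBUTED OPTIMIZATION WITH DIRECTION-CONSTRAINED COMPRESSION AT THE OPTIMAL RATE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A direction-constrained compressor may make an error larger than its input, provided that each coordinate of the error has a prescribed sign. Such a compressor need not be contractive under any scaling, so error feedback theory does not cover it. The recent method L-ACTION claims an $\mathcal O(1/\sqrt T)$ rate for this class, assuming bounded gradient dissimilarity and a small sign inconsistency $r$ along the trajectory. We show that this claim fails for arbitrarily small $r>0$, and we prove a faster rate that needs neither assumption. Our main tool is to round down on a shared random grid before and after compression. Together with a randomized correction, this turns every direction-constrained compressor with error parameter $\omega$ into an exactly unbiased one with variance $\mathcal O(1+\omega)$, using one message and no side information. On $n$ nodes we obtain the rate $\mathcal O((1+\omega/\sqrt n)/T)$, while nodes keep at most a sign vector between iterations. A matching lower bound holds for all methods that form the compressor's input coordinatewise.

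## 1 INTRODUCTION

Communication often limits the speed at which several machines can train a model together. We study the nonconvex problem

$$\min_{x\in\mathbb R^d}\Big\{f(x):=\frac1n\sum_{i=1}^n f_i(x)\Big\},\tag{1}$$

in which node $i$ holds $f_i$ and sends compressed vectors to a master. The goal is a point $\hat x$ with $\mathbb E\|\nabla f(\hat x)\|^2\le\varepsilon^2$.

Two compressor classes have a mature theory. For *contractive* compressors, EF21 converges at rate $\mathcal O(1/T)$ and stores a real vector at each node (Richtárik et al., 2021; 2024). Extensions of error feedback require a scaled compressor to contract, possibly only locally or up to an additive error (Condat et al., 2022; Wang et al., 2026). For *independent unbiased* compressors, MARINA and DASHA achieve $\mathcal O((1+\omega/\sqrt n)/T)$ (Gorbunov et al., 2021; Tyurin & Richtárik, 2023). MARINA uses occasional uncompressed rounds, and DASHA stores real vectors at the nodes.

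Anonymous (2027) introduced a third class, the *direction-constrained* compressors, whose errors agree in sign with a reference vector. Their ACTION condition takes the current global gradient as the reference, which the nodes do not know. Their implementable method, L-ACTION, takes the previous aggregate and stores only its signs. Its analysis assumes bounded dissimilarity $\zeta$ and a bound on a trajectory-dependent quantity $r$.

We keep this compressor class and the lagged reference, and we change what is passed to the compressor. A node rounds its input down to a sparse random grid. The compressor can only push entries upward, so a second rounding at the master erases the error unless it crosses a grid point. Our contributions are as follows.

- **From one-sided error to zero-mean error.** Every direction-constrained compressor yields an unbiased compressor with variance parameter at most $28(1+\omega)$ (Lemma 2). With one gradient and one message per iteration, this removes the condition on $r$ and gives a linear speedup in $n$ (Theorem 1).
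- **An $\mathcal O(1/T)$ rate without $r$ or $\zeta$.** Our main result attains the rate of MARINA and DASHA on the whole direction-constrained class (Theorem 2). The compressors may be deterministic or correlated across nodes, and no uncompressed upload is needed.
- **A matching lower bound.** No coordinatewise method improves the leading term by more than a constant factor (Theorem 3).

Table 1: Leading term of the number of messages per node. Here $L_{\rm AM}$ and $L_{\rm QM}$ are the arithmetic and quadratic means of the local smoothness constants, and $L_+\le L_{\rm QM}$.

| Method | Compressors | Extra conditions | Node state | Messages |
|---|---|---|---|---|
| EF21 | $\alpha$-contractive | none | real vector | $(L+L_{\rm AM}/\alpha)\Delta/\varepsilon^2$ |
| DASHA | unbiased | independence | real vectors | $(L+\omega L_{\rm QM}/\sqrt n)\Delta/\varepsilon^2$ |
| L-ACTION (as claimed) | direction-constrained | $\zeta$, small $r$ | signs | $\omega\zeta^2L\Delta/\varepsilon^4$ |
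| Theorem 1 | direction-constrained | $\zeta$ | signs | $(1+\omega)\zeta^2L\Delta/(n\varepsilon^4)$ |
| **Theorem 2** | direction-constrained | none | at most signs | $(L+(1+\omega)L_+/\sqrt n)\Delta/\varepsilon^2$ |

## 2 THEORETICAL RESULTS OF DIRECTION-CONSTRAINED COMPRESSION

Our main result uses only the first of the following two assumptions.

**Assumption 1** (Smoothness and Lower Boundedness). *The function $f$ is $L$-smooth, $f(x^0)-\inf f\le\Delta$, and for all $x,x'$,*
$$\frac1n\sum_{i=1}^n\|\nabla f_i(x)-\nabla f_i(x')\|^2\le L_+^2\|x-x'\|^2 .$$

If every $f_i$ is $L_i$-smooth, as in Anonymous (2027), one may take $L_+^2=\frac1n\sum_iL_i^2$.

**Assumption 2** (Bounded Gradient Dissimilarity). *For all $i$ and $x$, $\|\nabla f_i(x)-\nabla f(x)\|\le\zeta$.*

**Definition 1** (Direction-Constrained Compressors; Anonymous, 2027). *For $\omega\ge0$ and $y\in\mathbb R^d$, the class $\mathbb B(\omega,y)$ consists of the maps $\mathcal C:\mathbb R^d\to\mathbb R^d$ such that, for all $x$ and $j$,*
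$$\|\mathcal C(x)-x\|^2\le\omega\|x\|^2,\qquad y_j[\mathcal C(x)-x]_j\ge0 .$$

We use the lagged reference $y^t=\operatorname{sign}(g^{t-1})$, where $g^{t-1}$ is the previous gradient estimate, $\operatorname{sign}(0)=1$ and $y^0=\mathbf 1$. The proofs apply to any sign vector fixed before iteration $t$.

Each node shares randomness with the master, independently across nodes and iterations. Every call in iteration $t$ may use a different member of $\mathbb B(\omega,y^t)$. These members may be random, correlated, and chosen with knowledge of the objectives and the past. We require only that they are chosen before the shared randomness of iteration $t$ is drawn.

**Remark 1** (Comparison with EF). *The class contains maps that no scaling makes contractive (Section 3.1). A node could restore contractivity of $\mathcal C/(1+\omega)$ by taking the signs of its own input as the reference, but reporting that reference costs $d$ bits. Our nodes use the common reference and send only compressor outputs.*

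### 2.1 Descent Analysis and the Limits of L-ACTION

**Lemma 1** (Descent Lemma; Li et al., 2021, Lemma 2). *If $f$ is $L$-smooth and $x^{t+1}=x^t-\eta g^t$ with $\eta>0$, then*
$$f(x^{t+1})\le f(x^t)-\frac\eta2\|\nabla f(x^t)\|^2-\Big(\frac1{2\eta}-\frac L2\Big)\|x^{t+1}-x^t\|^2+\frac\eta2\|g^t-\nabla f(x^t)\|^2.\tag{2}$$

L-ACTION takes $g^t=\frac1n\sum_i\mathcal C^t(\nabla f_i(x^t))$ with $\mathcal C^t\in\mathbb B(\omega,g^{t-1})$ and $g^{-1}=0$. Its parameter $r$ is the supremum over $t$ of the share of $\|\nabla f(x^t)\|^2$ on coordinates where $g^t$ and $\nabla f(x^t)$ have opposite signs. For $r$ below roughly $1/(20\omega+10)$, Theorem 2 of Anonymous (2027) states a bound that vanishes when $\eta=\Theta(1/\sqrt T)$.

The step from their Eq. (43) to Eq. (44), however, requires $(5\omega+3)(L\eta)^2-(1+r)L\eta+r\le0$. For $r>0$ this excludes small learning rates, and the gap cannot be repaired.

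**Proposition 1** (Compressing Raw Gradients Is Insufficient). *Let $\omega>0$.*

*(a) For every $r\in(0,1)$ there are convex quadratics satisfying Assumptions 1–2 and an admissible compressor for which L-ACTION has parameter $r$ and $\|\nabla f(x^t)\|\ge1$ for all $t$ and all $\eta>0$.*

*(b) Let $\zeta>0$, and suppose that nodes send only $\mathcal C^t(\nabla f_i(x^t))$ with $\mathcal C^t\in\mathbb B(\omega,y^t)$. For every rule by which the master chooses $x^t$, $y^t\in\{\pm1\}^d$ and $\hat x$, some compressors and some problem satisfying Assumptions 1–2 give $\mathbb E\|\nabla f(\hat x)\|^2\ge\omega\zeta^2/4$.*

A better reference therefore does not suffice. The input to the compressor has to change.

### 2.2 G-ACTION: Removing the Bias with a Random Grid

Set
$$p=\frac1{4(1+\omega)},\qquad c=1+\frac1p,\qquad \Omega=28(1+\omega).$$

**Definition 2** (Random Grid). *A grid $G$ is a Poisson process on $(0,\infty)$ with intensity $p\,ds/s$. For $a\ge0$, let $\lfloor a\rfloor_G$ be the largest point of $G\cup\{0\}$ not exceeding $a$. Vectors are rounded with an independent grid for each coordinate.*

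One *stage* with input $u$ draws a uniform sign $\sigma$ and fresh grids, and computes
$$w=(\sigma y\odot u)_+,\qquad v=\lfloor w\rfloor_G,\qquad a=y\odot\mathcal C(y\odot v).\tag{3}$$
The direction constraint gives $a\ge v$ coordinatewise. Hence $\lfloor a_j\rfloor_G=v_j$ unless $(w_j,a_j]$ contains a grid point. The compressor has no information about this part of the grid, so the expected damage is explicit:
$$b_j=\mathbf 1\{a_j>w_j\}\int_{w_j}^{a_j}(s-v_j)\,p\,s^{p-1}a_j^{-p}\,ds.\tag{4}$$
The stage produces an *estimate* and a *correction*,
$$Z=4c\,\sigma y\odot\lfloor a\rfloor_G,\qquad u'=-4c\,\sigma y\odot b.\tag{5}$$
With probability $1/2$, the node sends the compressor's output and the master computes $Z$. Otherwise the node sends nothing and starts a new stage with input $u'$. We write $\mathcal Q(u)$ for the vector that the master finally computes (Algorithm 1).

**Lemma 2** (Unbiased Compression from Direction Constraints). *Let $\omega\ge0$ and $y\in\{\pm1\}^d$, and fix arbitrary compressors in $\mathbb B(\omega,y)$ for the successive stages. Then, for all $u\in\mathbb R^d$,*
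$$\mathbb E\,\mathcal Q(u)=u,\qquad \mathbb E\|\mathcal Q(u)\|^2\le\Omega\|u\|^2 .$$
*Exactly one compressor output is transmitted, and the expected number of calls is two.*

Grids of this kind appear as the active indices of consistent weighted sampling (Manasse et al., 2010; Ioffe, 2010). Debiasing by random stopping is also classical (Rhee & Glynn, 2015). The closest reductions are those of Horváth & Richtárik (2021), who use an additional unbiased compressor, and Zukerman et al. (2025), who use a hierarchy of increasingly accurate compressors. The new step here is to absorb one-sided errors in the grid, so that a single non-contractive compressor suffices.

G-ACTION (Grid ACTION, Algorithm 2) takes gradient steps with $g^t=\frac1n\sum_i\mathcal Q(\nabla f_i(x^t))$. Below, $\hat x^T$ is uniform on $x^0,\dots,x^{T-1}$.

**Theorem 1** (Convergence of G-ACTION). *Let Assumptions 1–2 hold and let $0<\eta\le\frac1{(1+\Omega/n)L}$. Then*
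$$\mathbb E\|\nabla f(\hat x^T)\|^2\le\frac{2\Delta}{\eta T}+\frac{\Omega L\eta\zeta^2}{n}.\tag{6}$$

This method has the same number of gradients, number of messages and stored state as L-ACTION. The parameter $r$ is gone, and the heterogeneity term is divided by $n$.

### 2.3 T-ACTION: Convergence without Bounded Dissimilarity

To remove $\zeta$, we compress gradient differences, as MARINA does. Inserting Lemma 2 into DASHA would achieve this at the price of real vectors stored at the nodes. We avoid that state with two known devices: repeated compression of a residual (Huang et al., 2022), and summation of increments along a binary tree (Dwork et al., 2010; Asi et al., 2021).

For $t\ge1$, let $2^{\ell(t)}$ be the largest power of two dividing $t$, and put $\pi(t)=t-2^{\ell(t)}$. In T-ACTION (Tree ACTION, Algorithm 3), node $i$ sends an unbiased estimate of $\nabla f_i(x^t)-\nabla f_i(x^{\pi(t)})$. The master adds the average of these estimates to $g^{\pi(t)}$. Differences over long intervals are rare and are sent more accurately.

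**Theorem 2** (Convergence of T-ACTION). *Let Assumption 1 hold, let $\omega\ge0$ be arbitrary, and put $G_0^2=\frac1n\sum_i\|\nabla f_i(x^0)\|^2$. Let $T\ge2\Omega$ and $\eta=\big(L+120(1+\omega)L_+/\sqrt n\big)^{-1}$. Then*
$$\mathbb E\|\nabla f(\hat x^T)\|^2\le\frac{2\Delta}{T}\Big(L+\frac{120(1+\omega)L_+}{\sqrt n}\Big)+\frac{G_0^2}{n}e^{-T/\Omega}.\tag{7}$$
*Each node evaluates at most $2T$ gradients, sends at most $38T$ compressor outputs, and makes at most $76T$ compressor calls in expectation. It keeps no real vector between iterations.*

Accuracy $\varepsilon$ therefore costs each node
$$\mathcal O\Big(\Big(L+\frac{(1+\omega)L_+}{\sqrt n}\Big)\frac{\Delta}{\varepsilon^2}+(1+\omega)\log\Big(2+\frac{G_0}{\varepsilon}\Big)\Big)\tag{8}$$
messages, including initialization. If $(1+\omega)L_+\le\sqrt n\,L$, the leading term has the same order as the iteration count of uncompressed gradient descent.

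## 3 A WORST-CASE DIRECTION-CONSTRAINED COMPRESSOR

This section exhibits one deterministic compressor for which the leading term of (8) is optimal.

### 3.1 Bucket Maximum

Split the coordinates into consecutive buckets of size $B$, the last possibly shorter. For $y\in\{\pm1\}^d$ and $j$ in bucket $I$, define
$$[\mathcal M_B(x)]_j=y_j\max_{l\in I}y_lx_l .$$
A message consists of $\lceil d/B\rceil$ numbers. As in the count-min sketch (Cormode & Muthukrishnan, 2005), collisions cause one-sided errors.

The map $\mathcal M_1$ is the identity. For $B\ge2$, we have $\mathcal M_B\in\mathbb B(B,y)$, and no multiple of $\mathcal M_B$ is contractive (Appendix F).

### 3.2 Lower Bound

**Definition 3** (Coordinatewise Methods). *A coordinatewise method chooses each action as a function of its randomness and all previous compressor outputs. An action is one of the following.*

1. *Announce a point, at which every node evaluates its gradient.*
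2. *Choose a node $i$, a reference $y\in\{\pm1\}^d$ and functions $\varphi_1,\dots,\varphi_d$, and call the compressor. The $j$-th input entry is $\varphi_j$ applied to the $j$-th entries of all gradients that node $i$ has evaluated.*
3. *Stop and return $\hat x$.*

*The method has budget $T$ if it announces at most $T$ points and makes at most $nT$ calls in expectation on every problem.*

Memory and decoding are unrestricted, and the $\varphi_j$ may be nonlinear. The definition covers EF21 and DASHA when all their uploads are compressed, and it covers T-ACTION with budget $76T$. Some restriction on the encoder is necessary, since an arbitrary encoder could hide an entire quantized gradient in the exponent of one number.

**Theorem 3** (Optimality). *There is a universal constant $c_0>0$ with the following property. Let $n\ge1$, $\omega\ge0$, $L_+/\sqrt n\le L\le L_+$, $0<\varepsilon^2\le c_0L_+\Delta/\sqrt n$, and*
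$$T\le c_0\Big(L+\frac{(1+\omega)L_+}{\sqrt n}\Big)\frac{\Delta}{\varepsilon^2}.$$
*Put $B=\max\{1,\lfloor\omega\rfloor\}$, so that $\mathcal M_B\in\mathbb B(\omega,y)$. Then there is a dimension $d$ in which every coordinatewise method with budget $T$ and compressor $\mathcal M_B$ has $\mathbb E\|\nabla f(\hat x)\|^2>\varepsilon^2$ on some problem satisfying Assumption 1.*

The lower bound of Huang et al. (2022) lets the compressor erase each newly discovered coordinate with high probability. A direction-constrained compressor cannot erase an entry whose sign agrees with the reference, so that argument is unavailable here. We instead hide a dense vector in each link of the chain of Carmon et al. (2020), and we show that learning it takes order $B$ calls.

## 4 CONCLUSION

Direction-constrained compressors support the rate known for independent unbiased compressors, with a lagged reference and no condition on sign consistency or heterogeneity. The leading term is optimal among coordinatewise methods in high dimension.

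Our methods need shared randomness and an upper bound on $\omega$, and the analysis assumes exact arithmetic. T-ACTION broadcasts two models per iteration, uses a constant number of temporary vectors at each node, and stores $\mathcal O(\log T)$ vectors at the master. We have not optimized the constants or run experiments.

## A NOTATIONS

The norm $\|\cdot\|$ is Euclidean, $\odot$ is the coordinatewise product, $(\cdot)_+$ is the coordinatewise positive part, and $e_j$ is the $j$-th basis vector. The symbol $\Omega$ always denotes the number $28(1+\omega)$. All compressors and strategies are Borel measurable.

## B ALGORITHMS

**Algorithm 1: $\mathcal Q(u)$ with reference $y$.**

1. From shared randomness, draw $\nu$ with $\mathbb P(\nu=k)=2^{-k-1}$ for $k\ge0$, and independent signs and grids for the stages. Set $u_0=u$.
2. For $k=0,\dots,\nu$, the node runs (3)–(5) on $u_k$, obtaining $Z_k$ and $u_{k+1}$.
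3. The node sends the compressor output of stage $\nu$. The master computes $\mathcal Q(u)=Z_\nu$.

On the logarithmic scale, a grid is a homogeneous Poisson process of rate $p$. It can be generated on demand in cells of length $1/p$, so rounding a vector takes $\mathcal O(d)$ expected time.

**Algorithm 2: G-ACTION.** For $t=0,\dots,T-1$:

1. Each node runs Algorithm 1 on $\nabla f_i(x^t)$ with reference $y^t$.
2. The master broadcasts the average $g^t$ of the results.
3. All nodes set $x^{t+1}=x^t-\eta g^t$ and $y^{t+1}=\operatorname{sign}(g^t)$.

**Algorithm 3: T-ACTION.** Let $h=\lceil\log_2\Omega\rceil$ and $H=2^h$. Define
$$(P_\ell,M_\ell)=\begin{cases}\big(1,\lceil2^{(3\ell-h)/2}\rceil\big),&0\le\ell\le h,\\(\ell-h,\;8H),&\ell>h.\end{cases}$$
For $t=0,\dots,T-1$:

1. The master broadcasts $x^t$, $y^t$ and, if $t\ge1$, also $x^{\pi(t)}$.
2. If $t=0$, set $u_i=\nabla f_i(x^0)$ and $(P,M)=(\lceil T/H\rceil,8H)$. Otherwise set $u_i=\nabla f_i(x^t)-\nabla f_i(x^{\pi(t)})$ and $(P,M)=(P_{\ell(t)},M_{\ell(t)})$.
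3. Node $i$ starts with the residual $u_i$ and makes $P$ passes. In each pass it runs Algorithm 1 independently $M$ times on the residual and then subtracts the mean of the results from it. The master sums the $P$ means to obtain $\hat u_i$.
4. The master sets $g^0=\frac1n\sum_i\hat u_i$ if $t=0$, and $g^t=g^{\pi(t)}+\frac1n\sum_i\hat u_i$ otherwise.
5. The master sets $x^{t+1}=x^t-\eta g^t$ and $y^{t+1}=\operatorname{sign}(g^t)$.

After iteration $t$, the master needs the pairs $(x^s,g^s)$ only for $s\in\{t,\pi(t),\pi(\pi(t)),\dots,0\}$.

## C PROOF OF LEMMA 2

*Proof.* For $0<s\le w$, the probability that $(s,w]$ contains no grid point is $(s/w)^p$. With $q=p/(2+p)$, it follows that
$$\mathbb E\lfloor w\rfloor_G=w/c,\qquad\mathbb E\lfloor w\rfloor_G^2=qw^2 .$$

Consider one stage with a fixed input $u$. Averaging over $\sigma$ gives $\mathbb E[\sigma y\odot w]=u/2$ and $\mathbb E\|w\|^2=\|u\|^2/2$. Hence
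$$\mathbb E[c\,\sigma y\odot v]=\frac u2,\qquad\mathbb E\|v\|^2=\frac q2\|u\|^2.\tag{9}$$
Definition 1 gives
$$a\ge v\ge0,\qquad\|a-v\|^2\le\omega\|v\|^2,\qquad\|a\|^2\le2(1+\omega)\|v\|^2.\tag{10}$$

Let $\mathcal F$ be generated by $\sigma$ and, for every $j$, the $j$-th grid restricted to $(0,w_j]$. The vectors $w,v,a$ are $\mathcal F$-measurable. Conditionally on $\mathcal F$, the $j$-th grid on $(w_j,\infty)$ is still a Poisson process with the same intensity.

If $a_j\le w_j$, then $v_j\le a_j\le w_j$ forces $\lfloor a_j\rfloor_G=v_j$. If $a_j>w_j$, then $\lfloor a_j\rfloor_G$ has conditional density $ps^{p-1}a_j^{-p}$ on $(w_j,a_j]$, and its remaining mass is at $v_j$. In both cases,
$$\mathbb E[\lfloor a_j\rfloor_G\mid\mathcal F]=v_j+b_j,\qquad\mathbb E[\lfloor a_j\rfloor_G^2\mid\mathcal F]\le v_j^2+qa_j^2.\tag{11}$$

For $w_j<s\le a_j$ we have $0\le s-v_j\le s(a_j-v_j)/a_j$. Inserting this in (4) and extending the integral to $(0,a_j]$ yields
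$$0\le c\,b_j\le a_j-v_j.\tag{12}$$

From (9)–(12) and $q\le p/2$, we obtain
$$\mathbb E[Z+u']=4\,\mathbb E[c\,\sigma y\odot v]=2u,\tag{13}$$
$$\mathbb E\|u'\|^2\le16\omega\,\mathbb E\|v\|^2=8\omega q\|u\|^2\le\|u\|^2,\tag{14}$$
$$\mathbb E\|Z\|^2\le8c^2q\big(1+2q(1+\omega)\big)\|u\|^2\le10c^2q\|u\|^2\le\Omega\|u\|^2.\tag{15}$$
The last inequality uses $c^2q=\frac{(1+p)^2}{p(2+p)}\le\frac{25}{36p}$, which holds for $p\le1/4$.

Now continue the stages indefinitely. The resulting sequence $(u_k,Z_k)$ is independent of $\nu$. By (14) and (15), $\mathbb E\|u_k\|^2\le\|u\|^2$ and $\mathbb E\|Z_k\|^2\le\Omega\|u\|^2$ for every $k$. This proves the second-moment bound for $Z_\nu$. By (13),
$$\mathbb EZ_\nu=\sum_{k\ge0}2^{-k-1}\big(2\,\mathbb Eu_k-\mathbb Eu_{k+1}\big)=u,$$
because the series telescopes and $\|\mathbb Eu_k\|\le\|u\|$. Finally, the number of calls is $\nu+1$, which has mean $2$. ∎

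## D PROOF OF THEOREMS

Let $\mathbb E_t$ denote expectation conditional on the past and on all compressors chosen for iteration $t$. Under this conditioning, the nodes act independently and Lemma 2 applies to each of them.

### D.1 Proof of Theorem 1

*Proof.* Assumption 2 implies $\frac1n\sum_i\|\nabla f_i(x)\|^2\le\|\nabla f(x)\|^2+\zeta^2$. Lemma 2 and independence therefore give $\mathbb E_tg^t=\nabla f(x^t)$ and
$$\mathbb E_t\|g^t\|^2\le\Big(1+\frac\Omega n\Big)\|\nabla f(x^t)\|^2+\frac{\Omega\zeta^2}n .$$
By smoothness and the bound on $\eta$,
$$\mathbb E_tf(x^{t+1})\le f(x^t)-\frac\eta2\|\nabla f(x^t)\|^2+\frac{\Omega L\eta^2\zeta^2}{2n}.$$
Take expectations, sum over $t<T$, and divide by $\eta T/2$. ∎

### D.2 Proof of Theorem 2

*Proof.* We use $\Omega\le H<2\Omega\le T$ throughout.

**Error of one iteration.** By Lemma 2, a pass replaces the residual by a conditionally centered vector and multiplies its second moment by at most $\Omega/M$. The final residual is $u_i-\hat u_i$. Thus $\xi^t=\frac1n\sum_i(\hat u_i-u_i)$ satisfies
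$$\mathbb E_t\xi^t=0,\qquad\mathbb E_t\|\xi^t\|^2\le\Big(\frac\Omega M\Big)^P\frac1{n^2}\sum_i\|u_i\|^2.\tag{16}$$
All second moments below are finite by induction on $t$. For $t=0$, (16) gives
$$\mathbb E\|\xi^0\|^2\le8^{-T/H}\frac{G_0^2}n\le e^{-T/\Omega}\frac{G_0^2}n.\tag{17}$$
Put $V_\ell=(\Omega/M_\ell)^{P_\ell}$ and $D_k=\mathbb E\|x^{k+1}-x^k\|^2$. If $s\ge1$ and $\ell(s)=\ell$, then Assumption 1 and Cauchy–Schwarz give
$$\mathbb E\|\xi^s\|^2\le\frac{V_\ell L_+^2}n\,2^\ell\sum_{k=\pi(s)}^{s-1}D_k.\tag{18}$$

**Accumulated error.** The positive integers among $t,\pi(t),\pi(\pi(t)),\dots$ are exactly those $s\ge1$ with $s\le t<s+2^{\ell(s)}$. Therefore
$$g^t-\nabla f(x^t)=\xi^0+\sum_{s\ge1:\ s\le t<s+2^{\ell(s)}}\xi^s .$$
The $\xi^s$ are martingale differences, so they are orthogonal in $L^2$. Each $s\ge1$ occurs for at most $2^{\ell(s)}$ values of $t$. For fixed $\ell$, the intervals $[\pi(s),s)$ with $\ell(s)=\ell$ are disjoint. Hence (18) yields
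$$\sum_{t<T}\mathbb E\|g^t-\nabla f(x^t)\|^2\le T\,\mathbb E\|\xi^0\|^2+\frac{L_+^2}n\Big(\sum_{\ell\ge0}4^\ell V_\ell\Big)\sum_{k<T}D_k.\tag{19}$$
For $\ell\le h$ we have $4^\ell V_\ell\le H^22^{-(h-\ell)/2}$. For $\ell>h$ we have $4^\ell V_\ell\le H^22^{-(\ell-h)}$. Consequently,
$$\sum_{\ell\ge0}4^\ell V_\ell\le(3+\sqrt2)H^2\le120^2(1+\omega)^2 .$$

**Descent.** Let $\Lambda=120(1+\omega)L_+/\sqrt n$. Summing (2) and applying (19) gives
$$\frac\eta2\sum_{t<T}\mathbb E\|\nabla f(x^t)\|^2\le\Delta+\frac{\eta T}2\mathbb E\|\xi^0\|^2-\frac{1-\eta L-\eta^2\Lambda^2}{2\eta}\sum_{k<T}D_k .$$
Since $\eta(L+\Lambda)=1$, we have $\eta L+\eta^2\Lambda^2\le1$. Dropping the last term and using (17) proves (7).

**Cost.** Iteration $0$ uses $8H\lceil T/H\rceil\le16T$ messages per node. At most $T/2^\ell$ later iterations have $\ell(t)=\ell$. Together they use at most
$$T\sum_{\ell\ge0}\frac{P_\ell M_\ell}{2^\ell}\le T\Big(\sum_{\ell=0}^h\big(2^{-\ell}+2^{-(h-\ell)/2}\big)+\sum_{k\ge1}8k2^{-k}\Big)\le22T$$
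messages. Each message takes two calls in expectation. ∎

### D.3 Proof of Theorem 3

We first analyze a guessing game. Let $W=[-1,-\frac12]\cup[\frac12,1]$, a set of Lebesgue measure one. Let $m$ be a multiple of $B$, and let $w$ be uniform on $W^m$. A player may adaptively ask two kinds of queries.

- A *linear query* returns $\langle\theta,w\rangle$ for a chosen $\theta\in\mathbb R^m$.
- A *max query* returns $\max_{j\in I}\varphi_j(w_j)$ for every bucket $I$, for chosen functions $\varphi_j$.

The player then outputs $v$ with $\|v\|\le1$, and *wins* if $|\langle v,w\rangle|>\kappa\sqrt m$.

**Lemma 3.** *Fix $\kappa\in(0,1)$ and integers $B\ge1$, $D\ge0$ and $0\le N\le\kappa^2B/36$. With at most $D$ linear queries and $N$ max queries, the winning probability tends to zero as $m\to\infty$, uniformly over players.*

*Proof.* We may assume that the player is deterministic. We strengthen each max query so that it returns, for every bucket, the smallest maximizing index $j$ and the value $w_j$.

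**Step 1: no linear queries.** We claim that if $D=0$, then
$$\mathbb P\big(|\langle v,w\rangle|>\tfrac23\kappa\sqrt m\big)\le3e^{-\kappa^2m/72}.\tag{20}$$
The argument gives the same bound when the game is played on any subset of the buckets.

Reveal all $|w_j|$, so that only independent uniform signs remain hidden. We answer a max query by exposing signs. Put $\bar\varphi_j=\max\{\varphi_j(|w_j|),\varphi_j(-|w_j|)\}$. In each bucket, scan the unexposed coordinates in decreasing order of $\bar\varphi_j$, breaking ties by smaller index. Expose their signs until one has $\varphi_j(w_j)=\bar\varphi_j$, which we call a *hit*, or until none remains. No coordinate left unexposed can be the smallest maximizer, so the exposed coordinates determine the answer.

Each exposure is a hit with conditional probability at least $1/2$. There are at most $Nm/B\le\kappa^2m/36$ hits in total. Let $E=\lceil\kappa^2m/9\rceil$. If at least $E$ exposures occur, the first $E$ contain at most $E/4$ hits. By the Azuma–Hoeffding inequality, this has probability at most $e^{-E/8}$.

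Outside that event, Cauchy–Schwarz bounds the contribution of the exposed coordinates to $\langle v,w\rangle$ by $\kappa\sqrt m/3$ in absolute value. Given everything revealed, the other signs are independent and uniform. By Hoeffding's inequality, their contribution exceeds $\kappa\sqrt m/3$ in absolute value with probability at most $2e^{-\kappa^2m/18}$. This proves (20).

**Step 2: recording the linear queries.** Label each coordinate *free*, *read* or *pivot*, with all coordinates initially free. We maintain the invariant that every $w_j$ is an affine function of the free coordinates, with coefficients determined by the answers so far.

A linear query then equals a known constant plus $\sum_{l\text{ free}}\lambda_lw_l$. If $\lambda=0$, its answer is already known. Otherwise call it *nontrivial*, and let $j$ be the smallest index maximizing $|\lambda_j|$. The answer is equivalent to the *normalized answer*
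$$w_j+\sum_{l\text{ free},\ l\ne j}\frac{\lambda_l}{\lambda_j}w_l\in[-m,m].\tag{21}$$
Coordinate $j$ becomes a pivot, and solving (21) for $w_j$ preserves the invariant.

For a max query, first announce the maximizing indices. Those that are free become read, and their values are announced. The values at those that are pivots are then obtained by additional linear queries. A max query thus at most doubles the number of pivots, so there are never more than $D'=2^ND$ pivots.

Call a bucket *special* if it contains a pivot at the end of the play, and *ordinary* otherwise. The *record* of the play consists of the ordered pivots $j_1,\dots,j_k$ and all indices announced in special buckets. There are at most $(m+1)^{D'}(B+1)^{ND'}$ records.

**Step 3: change of variables.** Fix a record $\tau$. Let $\mathcal W$ be the set of $\hat w\in\mathbb R^m$ whose entries outside $\{j_1,\dots,j_k\}$ lie in $W$. For $\hat w\in\mathcal W$, define a *replay* of the game as follows.

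- Maximizing indices are taken from $\tau$ in special buckets and computed from $\hat w$ in ordinary buckets.
- Values of read coordinates are taken from $\hat w$.
- The normalized answer to the $s$-th nontrivial linear query is $\hat w_{j_s}$.

The replay stops with output $0$ if it would contradict $\tau$, in particular if it would read some $j_s$ or choose a different pivot. Denote its output by $v(\hat w)$.

Let $\beta^s(\hat w)\in\mathbb R^m$ hold the coefficients $\lambda_l/\lambda_{j_s}$ of the sum in (21) for the $s$-th nontrivial query, with zeros elsewhere. Set $\beta^s=0$ if the replay stops before answering that query. The replay does not access $\hat w_{j_s},\dots,\hat w_{j_k}$ before posing that query, so $\beta^s$ does not depend on them. Also $\beta^s_{j_s}=0$. Hence
$$S_s(\hat w)=\hat w+\langle\beta^s(\hat w),\hat w\rangle e_{j_s}$$
shifts one coordinate by a function of the others. By Fubini's theorem, $S_s$ is a bijection of $\mathcal W$ that preserves Lebesgue measure.

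Suppose that $w$ has record $\tau$. We claim that $S_s\circ\dots\circ S_1(w)$ equals $w$ with entries $j_1,\dots,j_s$ replaced by the true normalized answers. Indeed, if this holds for $s-1$, the replay on that vector agrees with the true play until the $s$-th nontrivial query is posed. The coefficients of this query are supported on free coordinates, which are unchanged, so the claim holds for $s$. In particular, the replay on $\hat w=S_k\circ\dots\circ S_1(w)$ produces the true output.

The special buckets contribute at most $\sqrt{BD'}$ to $|\langle v,w\rangle|$, which is below $\kappa\sqrt m/3$ for large $m$. A win with record $\tau$ therefore implies
$$\max_s|\hat w_{j_s}|\le m,\qquad\Big|\sum_{j\text{ in ordinary buckets}}v_j(\hat w)\hat w_j\Big|>\tfrac23\kappa\sqrt m.\tag{22}$$
Once the entries of $\hat w$ in special buckets are fixed, the replay is a player on the ordinary buckets that asks no linear queries. By (20) and Fubini's theorem, the set (22) has measure at most $3(2m)^{D'}e^{-\kappa^2m/72}$. Summing over records bounds the winning probability by
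$$3\,(m+1)^{D'}(B+1)^{ND'}(2m)^{D'}e^{-\kappa^2m/72},$$
which tends to zero. ∎

*Proof of Theorem 3.* Take $x^0=0$. Suppose first that $L\ge(1+\omega)L_+/\sqrt n$. Then $T+1\le3c_0L\Delta/\varepsilon^2$. We use Theorem 2 of Carmon et al. (2020). It provides a universal $c_1>0$ such that, in sufficiently high dimension, every randomized first-order method has an $L$-smooth instance with gap at most $\Delta$ on which, with probability at least $1/2$, all queries with index below $c_1L\Delta/\varepsilon^2$ have gradient norm above $2\varepsilon$. Give this function to every node and count $\hat x$ as a query. Since $L\le L_+$, Assumption 1 holds, and the claim follows when $3c_0<c_1$.

In the remaining case,
$$T\le2c_0(1+\omega)\frac{L_+\Delta}{\sqrt n\,\varepsilon^2}.\tag{23}$$

**The chain.** Let $\Psi(s)=\exp(1-(2s-1)^{-2})$ for $s>1/2$ and $\Psi(s)=0$ otherwise. Let $\Phi(s)=\sqrt e\int_{-\infty}^se^{-t^2/2}dt$, and define on $\mathbb R^K$
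$$F(z)=-\Psi(1)\Phi(z_1)+\sum_{k=2}^K\big[\Psi(-z_{k-1})\Phi(-z_k)-\Psi(z_{k-1})\Phi(z_k)\big].$$
The following facts are from Carmon et al. (2020, Lemmas 2–3) and Arjevani et al. (2023, Lemma 2).

- $F(0)-\inf F\le12K$, the gradient $\nabla F$ is $152$-Lipschitz, and $\|\nabla F\|_\infty\le23$.
- If $|z_K|<1$, then some $k$ has $|z_k|<1$ and $|\partial_kF(z)|>1$.

The formula also shows that $\partial_kF(z)=0$ whenever $k\ge2$ and $|z_{k-1}|,|z_k|\le1/2$.

**Hiding the links.** We apply the soft projection of Carmon et al. (2020) separately to each link. Let $R=480$, and for $x\in\mathbb R^m$ put $\gamma(x)=\sqrt{1+\|x\|^2/R^2}$ and $\rho(x)=x/\gamma(x)$. Then $\|\rho\|\le R$, and the Jacobian $J=(I-\rho\rho^\top/R^2)/\gamma$ has operator norm at most $1$. It is $(3/R)$-Lipschitz, because $1/\gamma$ is $(1/R)$-Lipschitz and $\rho\rho^\top/R^2$ is $(2/R)$-Lipschitz.

Draw independent uniform $w^{i,k}\in W^m$, and put $u^{i,k}=w^{i,k}/\sqrt m$, so that $\frac12\le\|u^{i,k}\|\le1$. For $x=(x_1,\dots,x_K)\in(\mathbb R^m)^K$, define
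$$\Gamma_i(x)=F(z)+\frac{\|x\|^2}{40},\qquad z_k=\langle u^{i,k},\rho(x_k)\rangle .$$
The $k$-th block of its gradient is
$$\nabla_k\Gamma_i(x)=\partial_kF(z)\,J(x_k)u^{i,k}+\frac{x_k}{20}=\partial_kF(z)\,\frac{u^{i,k}-z_k\rho(x_k)/R^2}{\gamma(x_k)}+\frac{x_k}{20}.\tag{24}$$
Thus $\nabla\Gamma_i$ is Lipschitz with constant $152+69/R+1/20\le153$, and $\Gamma_i(0)-\inf\Gamma_i\le12K$.

We claim that
$$|z_K|<1\quad\Longrightarrow\quad\|\nabla\Gamma_i(x)\|\ge\tfrac1{10}.\tag{25}$$
Choose $k$ with $|z_k|<1<|\partial_kF(z)|$. If $\|x_k\|>R$, then (24) has norm at least $R/20-23=1$. Otherwise $\gamma(x_k)\le\sqrt2$. Since $\langle u^{i,k},x_k\rangle=\gamma(x_k)z_k$, we then have
$$|\langle u^{i,k},\nabla_k\Gamma_i(x)\rangle|\ge\frac{1/4-1/R^2}{\sqrt2}-\frac{\sqrt2}{20}>\frac1{10},$$
which proves (25).

**Scaling.** As in Fang et al. (2018), we give the nodes disjoint variables. Let $d=nKm$ and $x=(x^{(1)},\dots,x^{(n)})$, and set
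$$f_i(x)=A\,\Gamma_i(x^{(i)}/\mu),\qquad\mu=\frac{4590\,\varepsilon}{L_+},\qquad A=30\sqrt n\,\varepsilon\mu,\qquad K=\Big\lfloor\frac\Delta{12A}\Big\rfloor .$$
Each $f_i$ is $\sqrt nL_+$-smooth and depends only on $x^{(i)}$. Hence the mean-square smoothness condition holds with constant $L_+$, and $f$ is smooth with constant $L_+/\sqrt n\le L$. Also $f(0)-\inf f\le12KA\le\Delta$, so Assumption 1 holds.

Put $\kappa=1/(2R)$ and $N=\lfloor\kappa^2B/36\rfloor$. Since $B\ge(1+\omega)/3$, we have $N+1\ge\kappa^2(1+\omega)/108$. For small $c_0$, the hypothesis on $\varepsilon$ gives $K\ge1$, and hence $K\ge\Delta/(24A)$. Decreasing $c_0$ if necessary, (23) yields
$$T\le K(N+1)/2.\tag{26}$$

**Each link takes $N+1$ calls.** Treat $\hat x$ as a final announced point. Say that link $(i,k)$ is *passed* at the first announced point at which the value $z_k$ of node $i$ satisfies $|z_k|>1/2$. Link $(i,1)$ is *open* from the start, and link $(i,k)$ opens when $(i,k-1)$ is passed.

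Fix $(i,k)$. Consider a player for $w=w^{i,k}$ who knows all other hidden vectors and the method's randomness. The player simulates the method and obtains $z_k$ at each announced point by one linear query. By (24), it then knows every gradient entry outside block $(i,k)$. Inside that block, the $j$-th entry of each gradient of $f_i$ is a known function of $w_j$.

Calls by other nodes need no query. While the link is neither open nor passed, $\partial_kF$ has vanished at every announced point, so calls by node $i$ need no query either. After the link opens, each call by node $i$ is simulated by one max query, because no bucket crosses a block boundary.

The player gives up if it would need more than $N$ max queries. If the link is passed before that, it outputs $\rho(x_k)/R$, where $x_k$ is the corresponding block of the rescaled point. It then wins, since $\sqrt m\,|z_k|/R>\kappa\sqrt m$.

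Apply Lemma 3 with $D=T+1$. For large $m$, with probability at least $3/4$ none of these $nK$ players wins. On that event, a link is passed only after it has opened and its node has made $N+1$ further calls. A node whose last link is passed has therefore made at least $K(N+1)$ calls.

**Conclusion.** By (26), the expected number of nodes whose last link is passed is at most
$$\frac n4+\frac{nT}{K(N+1)}\le\frac{3n}4 .$$
By (25), every other node has $\|\nabla f_i(\hat x)\|\ge A/(10\mu)=3\sqrt n\,\varepsilon$. The local gradients have disjoint supports, so
$$\mathbb E\|\nabla f(\hat x)\|^2=\frac1{n^2}\sum_i\mathbb E\|\nabla f_i(\hat x)\|^2\ge\frac94\varepsilon^2 .$$
This expectation includes the hidden vectors, so the same lower bound holds for some fixed choice of them. ∎

## E PROOF OF PROPOSITION 1

*Proof.* (a) Choose $a>0$ with $a^2/(1+a^2)=r$, and put $\zeta=a+2(a+1/a)/\sqrt\omega$. With $n=d=2$, define
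$$f(x)=\tfrac12(ax_1+x_2)^2,\qquad f_i(x)=f(x)+(-1)^i\zeta x_1,\qquad x^0=(0,1).$$
Let $\mathcal C$ multiply the first entry by $1+\sqrt\omega$ if that entry is negative, and change nothing else. Then $\mathcal C\in\mathbb B(\omega,y)$ whenever $y_1\le0$, which includes the initial reference $0$.

If $ax_1^t+x_2^t=1$, then $\nabla f(x^t)=(a,1)$ and
$$g^t=\big(a+\tfrac{\sqrt\omega}2(a-\zeta),\,1\big)=(-1/a,\,1).$$
The step leaves $ax_1+x_2$ unchanged, and $\mathcal C$ is admissible for the next reference. No entry of $g^t$ is zero, so the rule of L-ACTION for zero reference entries never applies. By induction, $\|\nabla f(x^t)\|^2=1+a^2$ for all $t$. Only the first coordinate has the wrong sign, and its share is $r$.

(b) Put $\delta=\sqrt\omega\,\zeta/2$. For $s\in\{\pm1\}$ and $n=d=2$, let
$$f_i^s(x)=\tfrac12(x_1+s\delta)^2+(-1)^i\zeta x_2 .$$
Given the reference $y$, let the compressor add $(y_1-s)\delta e_1$ to inputs of norm at least $\zeta$, and leave other inputs unchanged. It belongs to $\mathbb B(\omega,y)$, because $y_1(y_1-s)\ge0$ and $4\delta^2=\omega\zeta^2$.

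Node $i$ always sends $(x_1+y_1\delta,(-1)^i\zeta)$, which does not depend on $s$. Hence $\hat x$ has the same law for both problems. Since $\frac12\sum_s(\hat x_1+s\delta)^2\ge\delta^2$, one of them has $\mathbb E\|\nabla f(\hat x)\|^2\ge\delta^2$. ∎

## F VERIFICATION OF THE DIRECTIONAL CONSTRAINT

Multiplying coordinatewise by $y$ reduces the claims of Section 3.1 to the case $y=\mathbf 1$. The direction constraint holds because the maximum of a bucket is at least each of its entries.

Consider a bucket with maximum entry $M$, and let $x'$ collect its other entries. By the triangle inequality and Cauchy–Schwarz, its squared error is at most
$$\big(\sqrt{B-1}\,|M|+\|x'\|\big)^2\le B\big(M^2+\|x'\|^2\big).$$
Summing over buckets gives $\mathcal M_B\in\mathbb B(B,y)$.

Finally, let $B,d\ge2$ and $x=s(e_1-e_2)$ with $s>0$. Then $\langle\mathcal M_B(x),x\rangle=0$, so $\|\lambda\mathcal M_B(x)-x\|\ge\|x\|$ for every $\lambda\in\mathbb R$ and at every scale $s$.
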